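# Approximating in Polynomial Time the Zeros and Global Minimizers of Polynomial Problems Certified by Newton Inclusion Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's inclusion test guarantees that a map has a zero in a convex compact set. For polynomial maps it is shown that a point with residual at most $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, with no dependence on a condition number, in each of three cases:

- the map is quadratic and passes McCormick's test;
- the map has any degree and passes the interval Newton test, its derivative being enclosed by interval addition, subtraction and multiplication;
- the map has any degree and passes McCormick's test even when the derivative is perturbed by an inverse polynomial fraction of its variation.

For an equality constrained polynomial program whose optimality system falls under one of these cases, and which satisfies averaged rank and second order conditions, the method returns the global minimizer in the given set of an $\varepsilon$-perturbed program. The proofs rest on a theorem by which bounds on Newton steps force the Newton path to be holomorphic in a disc of known radius.

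## 1. Introduction

In [10], extending [9], McCormick studied a continuously differentiable map $a$ with values in $\mathbb R^N$, whose derivative is nonsingular on a convex compact set $C\subseteq\mathbb R^N$. He proved that $a$ has a zero in $C$ if some interior point $z_0$ satisfies

$$z_0-a'(y)^{-1}a(z_0)\in C\qquad\text{for all }y\in C. \tag{1}$$

Applied to the Lagrange system of a nonconvex program, with rank and second order conditions, this certifies a local minimizer. Conditions on derivatives averaged along segments make it global. The interval Newton test [11, 13] is the stronger requirement obtained when $a'(y)$ in (1) ranges over an interval matrix enclosing the derivative.

These tests do not say how much work is needed to find the point they certify. The usual estimates depend polynomially on conditioning. For damped Newton methods the count contains $\Lambda|a(z_0)|/\mu^2$, where $\Lambda$ is a Lipschitz constant for $a'$ and $\mu$ bounds its singular values from below [15]. For homotopy methods it contains a condition number along the path [2, 18]. Such quantities can be exponential in the input length when (1) holds.

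Here that dependence is removed for polynomial maps in the three cases listed in the abstract. Section 2 reduces them to a single averaged form of (1). Section 3 proves that this form keeps the complex singularities of the Newton path away from the real axis. Section 4 gives the algorithm and Section 5 applies it to equality constrained programs. For quadratic objective and constraints, the hypotheses which [10] uses to obtain a local minimizer turn out to give both global minimality and a polynomial algorithm. Section 6 contains an application to approximate linear complementarity and states what is left open.

Following a path by high order Taylor series is an established technique [5, 19]. What appears to be new is the bound on the radius of convergence from an inclusion test, and the resulting complexity theorem. The counting of steps uses the barrier calculus of Nesterov and Nemirovskii [12].

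Throughout, a polynomial map is given by formulas in $+,-,\times$ and rational constants, so that its degree is at most its length. The set $C$ is given by a rational point $z_0$, rational numbers $0<r\le1\le R$ with

$$z_0+rB\subseteq C\subseteq z_0+RB,$$

and a membership test for rational points, counted as one operation. Here $B$ is the unit ball of the Euclidean norm $|\cdot|$. The inclusion test is a hypothesis. It is not checked by the algorithm.

## 2. Averaged Derivatives: A Preliminary Lemma

Put $b=-a(z_0)$. Call a matrix $A$ *admissible* if it is nonsingular and $z_0+A^{-1}b\in C$. For real vectors $x,y$ define

$$S_+(x,y)=\frac12\int_{-1}^1a'(x+ty)\,dt,\qquad S_-(x,y)=\frac12\int_{-1}^1a'(x+ity)\,dt.$$

Both matrices are real, since $a$ has real coefficients. Integration along the two segments gives

$$a(x+y)-a(x-y)=2S_+(x,y)\,y,\qquad \operatorname{Im}a(x+iy)=S_-(x,y)\,y. \tag{2}$$

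For quadratic maps the first identity is the familiar midpoint formula; see [1].

**Definition.** Let $0<\theta\le1$. The map $a$ *passes the test of width $\theta$* if $S_+(x,\theta y)$ and $S_-(x,\theta y)$ are admissible whenever $x+y$ and $x-y$ are in $C$.

This test implies those of smaller width, and the choice $y=0$ gives (1). The next lemma derives it from conditions that involve real points only.

**Lemma 1.**

(a) If $a$ has degree at most two and satisfies (1), it passes the test of width $1$.

(b) Suppose $a'(z)=\hat A(z,\dots,z)$, where $\hat A$ is affine in each of $m\ge1$ vector arguments. If $\hat A$ maps $C^m$ into a convex compact set $\mathcal A$ of admissible matrices, then $a$ passes the test of width $1/m$.

(c) Let $a$ have degree at most $d$, let $\mathcal J$ be the convex hull of $a'(C)$, and let $0<\delta\le1$. If every matrix in $a'(C)+\delta(\mathcal J-\mathcal J)$ is admissible, then $a$ passes the test of width $\sqrt\delta/(2d)$.

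**Proof:** (a) The derivative is affine, so $S_\pm(x,y)=a'(x)$.

(b) Let $x\pm y\in C$. For complex $\tau$,

$$a'(x+\tau y)=\sum_{\epsilon\in\{-1,1\}^m}\Big(\prod_{j=1}^m\frac{1+\epsilon_j\tau}{2}\Big)\hat A(x+\epsilon_1y,\dots,x+\epsilon_my).$$

The weights sum to one, and they are nonnegative for real $|\tau|\le1$. For $\tau=it$ with $|t|\le1/m$, their arguments are at most $m\arctan(1/m)<\pi/2$ in absolute value, so their real parts are positive. In both cases $\operatorname{Re}a'(x+\tau y)\in\mathcal A$. Averaging gives $S_\pm(x,y/m)\in\mathcal A$.

(c) Let $x\pm y\in C$. Let $\ell$ be a real linear functional on matrices, and let $\omega$ be its maximum on $\mathcal J-\mathcal J$. The polynomial

$$P(t)=\ell\big(a'(x+ty)-a'(x)\big)=\sum_{j\ge1}P_jt^j$$

has degree less than $d$ and is bounded in modulus by $\omega$ on $[-1,1]$. Bernstein's growth inequality [3] gives, for complex $t$,

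$$|P(t)|\le\omega\big(|t|+\sqrt{1+|t|^2}\big)^d\le\omega\exp(d|t|).$$

Cauchy's estimate on $|t|=1/d$ yields $|P_j|\le3\omega d^j$. With $\theta=\sqrt\delta/(2d)$,

$$\ell\big(S_\pm(x,\theta y)-a'(x)\big)\le\sum_{j\ge1}\frac{|P_{2j}|\theta^{2j}}{2j+1}\le\omega\sum_{j\ge1}(\delta/4)^j\le\delta\omega .$$

Since $\ell$ is arbitrary, the separation theorem puts $S_\pm(x,\theta y)$ in $a'(x)+\delta(\mathcal J-\mathcal J)$. ∎

Part (b) covers the interval Newton test on a box. Suppose each entry of $a'$ is written as a formula with at most $m$ occurrences of variables, and is enclosed by interval addition, subtraction and multiplication. Read the $j$th occurrence from the $j$th vector argument. This defines an $\hat A$ which is affine in each argument and has its values in the computed interval matrix.

Sharper enclosures, such as those using the exact range of a square as in [10], are covered by (c), provided the test still holds after each interval is extended at both ends by $\delta$ times its width.

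## 3. Continuing the Newton Path into the Complex Plane

In this section $S_\pm$ are the averaged derivatives of a real polynomial map $g:\mathbb R^N\to\mathbb R^N$ with $g(0)=0$, and $\|\cdot\|$ is any norm coming from an inner product.

**Theorem 1.** Let $e\in\mathbb R^N$ and $\beta>0$. Suppose that, whenever $\|x\|\le\beta$ and $\|y\|\le\beta$, the matrices $S_\pm(x,y)$ are nonsingular and

$$\|S_\pm(x,y)^{-1}e\|\le1 .$$

Then the local solution of $g(W(\rho))=\rho e$, $W(0)=0$, extends holomorphically to $|\rho|<\beta/9$. On that disc,

$$\|\operatorname{Re}W\|<\beta/2,\qquad \|\operatorname{Im}W\|\le|\operatorname{Im}\rho|,\qquad \operatorname{Im}W=(\operatorname{Im}\rho)\,S_-(\operatorname{Re}W,\operatorname{Im}W)^{-1}e. \tag{3}$$

For quadratic $g$ the hypothesis says only that $g'(x)$ is nonsingular and $\|g'(x)^{-1}e\|\le1$ on a real ball. Neither the second derivative nor the dimension affects the radius.

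**Proof:** By scaling and a linear change of variables, take $\beta=1$ and the standard norm. Let

$$X=\{(W,\rho)\in\mathbb C^{N+1}\mid g(W)=\rho e\},$$

and write $W=x+iy$, $\rho=\sigma+i\tau$. Since $X$ is defined by $N$ equations, all its irreducible components have dimension at least one.

At a point of $X$ with $\|x\|\le1$ and $\|y\|\le1$, the second identity in (2) gives

$$y=\tau S_-(x,y)^{-1}e,\qquad \|y\|\le|\tau|. \tag{4}$$

If also $\tau=0$, then $y=0$, and the first identity gives

$$x=\sigma S_+(x/2,x/2)^{-1}e,\qquad \|x\|\le|\sigma|. \tag{5}$$

The main step is to show that $X$ has no point with

$$\|x\|=1/2,\qquad \|y\|\le1,\qquad |\rho|\le1/9. \tag{6}$$

Suppose $(x^0+iy^0,\sigma^0+i\tau^0)$ is one. By (5), $\tau^0\ne0$, and after conjugation $\tau^0>0$. Let $Q$ be the compact subset of $X$ defined by

$$\|x-x^0\|\le\tfrac12,\qquad \|y\|\le1,\qquad |\sigma|\le\tfrac12,\qquad 0\le\tau\le\tfrac14. \tag{7}$$

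Consider

$$\psi=\operatorname{Re}\Big[\sum_j(W_j-x^0_j)^2+\rho^2-i\rho\Big]=\|x-x^0\|^2-\|y\|^2+\sigma^2-\tau^2+\tau .$$

On $Q$ the estimate (4) applies, so

$$\psi\ge\|x-x^0\|^2+\sigma^2+\tau(1-2\tau).$$

It follows that $\psi\ge1/8$ wherever one of the inequalities (7) is an equality:

- The case $\|y\|=1$ is excluded by (4).
- The cases $\|x-x^0\|=1/2$, $|\sigma|=1/2$ and $\tau=1/4$ are immediate.
- If $\tau=0$, then (5) gives $\|x-x^0\|+|\sigma|\ge\|x^0\|=1/2$, so $\|x-x^0\|^2+\sigma^2\ge1/8$.

At the supposed point, however, $\psi\le1/81+1/9<1/8$. Hence $\psi$ attains its minimum over $Q$ at a point where all of (7) are strict.

Through that point passes an irreducible algebraic curve contained in $X$. On the normalization of the curve, which is a connected Riemann surface, $\psi$ is harmonic and has a local minimum. It is therefore constant on the curve, with value less than $1/8$. The curve is connected and unbounded, so it contains a point of $Q$ at which one of (7) is an equality. This contradiction excludes (6).

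Now let $X_0$ be the part of $X$ where $\|x\|<1/2$, $\|y\|<1$ and $|\rho|<1/9$. By (4) and the exclusion of (6), the projection of $X_0$ to the disc $|\rho|<1/9$ is proper. Its fibers are compact analytic sets, and hence finite. Thus $X_0$ has pure dimension one, and a proper projection of such a set to a disc is a finite branched covering [4].

By (5), the fiber over $\rho=0$ is the origin alone. Near the origin $X$ is a graph over $\rho$, because $g'(0)$ is nonsingular. Properness then shows that all fibers near $\rho=0$ are single points. The covering has one sheet, so $X_0$ is the graph of a holomorphic function on the disc. Finally, (3) follows from the definition of $X_0$ and (4). ∎

## 4. Computing the Zero

Translate so that $z_0=0$, and assume that $a$ passes the test of width $\theta$. The set $C$ may be far from an ellipsoid, and $z_0$ may be close to its boundary. Theorem 1 will therefore be applied in a norm which changes along the path. This norm is used only in the analysis.

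Define the cone

$$K=\{(z,s)\mid s\ge0,\ z\in sC\},$$

and write $Z\succeq Z'$ when $Z-Z'\in K$. Put $\nu=N+1$. Every closed pointed convex cone with interior in $\mathbb R^\nu$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$ [6]. Let $F$ be such a barrier for $K$. For $Z$ interior to $K$, the formula $\|W\|_Z^2=F''(Z)[W,W]$ defines a norm, and the following facts are standard [12].

- **(B1)** $F(tZ)=F(Z)-\nu\log t$, and so $-F'(Z)Z=\nu$.
- **(B2)** If $\|W\|_Z\le1$, then $Z+W\in K$. If $\|W\|_Z\le1/2$, then $F(Z+W)\le F(Z)+F'(Z)W+\|W\|_Z^2$.
- **(B3)** If $W\in K$, then $\|W\|_Z\le-F'(Z)W$.

For $s<1$ define

$$\Phi(z,s)=-F(z,s)-\log(1-s).$$

By (B3), $\Phi$ is nondecreasing in the order $\succeq$.

**Lemma 2.** Let $0<\eta<1/2$, and let $Z=(z,s)$ satisfy $Z\succeq(0,\eta)$ and $s\le1-\eta$. Let $\zeta(t)$ be the local solution of

$$a(\zeta(t))=a(z)+tb,\qquad \zeta(0)=z .$$

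There is a number $H$ with

$$H_0:=\frac{\theta\eta r}{720\,\nu R}\le H\le\frac{1-s}{4} \tag{8}$$

such that

(i) $\zeta$ is holomorphic and $|\zeta(t)|\le2R$ for $|t|<H$;

(ii) $\zeta(t)-\zeta(t')\in(t-t')C$ for $0\le t'\le t<H$;

(iii) $\Phi(\zeta(t),s+t)\ge\Phi(Z)+\theta/1250$ for $H/4\le t<H$.

**Proof:** Write $W=(W_z,W_s)$, and put

$$\lambda=\Phi'(Z),\qquad \|W\|^2=\|W\|_Z^2+W_s^2/(1-s)^2 .$$

By (B3), $\|W\|\le\lambda(W)$ for $W\in K$. If $\|W\|\le1$, then $Z+W\in K$ and $s+W_s\le1$, so that $z+W_z\in C$.

Theorem 1 will be applied in $\mathbb R^{N+1}$ with

$$g(W)=\big(a(z+W_z)-a(z)-W_sb,\ \lambda(W)\big),\qquad e=(0,1),\qquad \beta=\theta/2 .$$

Let $\|U\|,\|V\|\le\theta/2$. The averaged derivatives of $g$ at $(U,V)$ have upper block $(S,\,-b)$ and last row $\lambda$, where $S=S_\pm(z+U_z,V_z)$ is an averaged derivative of $a$. Since $\|U\pm V/\theta\|\le1$, the points $z+U_z\pm V_z/\theta$ are in $C$. Hence $S$ is admissible.

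The kernel of the upper block is spanned by $(S^{-1}b,1)$. This is a nonzero vector of $K$, so $\lambda$ is positive on it. The averaged derivative of $g$ is therefore nonsingular, and its inverse sends $e$ to

$$(S^{-1}b,1)\big/\lambda(S^{-1}b,1). \tag{9}$$

The vector (9) has norm at most one. Theorem 1 gives a holomorphic solution $W(\rho)$ on $|\rho|<\rho_0=\theta/18$.

It remains to change the parameter from $\rho$ to $t=W_s(\rho)$. Write $W_s(\rho)=\sum_{k\ge1}c_k\rho^k$, with real $c_k$. By (3) and (9), $\operatorname{Im}W_s$ has the sign of $\operatorname{Im}\rho$. For $0<u<\rho_0$,

$$c_ku^k=\frac2\pi\int_0^\pi\operatorname{Im}W_s(ue^{i\varphi})\sin k\varphi\,d\varphi .$$

The inequality $|\sin k\varphi|\le k\sin\varphi$ gives $|c_k|\le kc_1\rho_0^{1-k}$, which is the classical estimate for typically real functions [16]. Since $\sum_{k\ge2}k\,10^{1-k}=19/81$,

$$|W_s(\rho)-c_1\rho|\le c_1|\rho|/4\qquad\text{for }|\rho|\le\rho_0/10. \tag{10}$$

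Set $H=\frac34c_1\rho_0/10=c_1\theta/240$. By Rouché's theorem, for $|t|<H$ the equation $W_s(\rho)=t$ has exactly one root $\rho(t)$ in $|\rho|<\rho_0/10$. This root is holomorphic in $t$, and real when $t$ is real. Thus $\zeta(t)=z+W_z(\rho(t))$ is holomorphic for $|t|<H$.

For real $t$, (3) gives $\|W\|<1/4$, so $|t|<(1-s)/4$. This proves the upper bound in (8). For complex $t$, the real part of $\zeta(t)$ is in $C$. Its imaginary part is $\operatorname{Im}t$ times a vector of $C$, by (3) and (9). This proves (i). For real $t$, $\zeta'(t)=a'(\zeta(t))^{-1}b\in C$, and integration gives (ii).

For (iii), the vector $W=(\zeta(t)-z,t)$ is in $K$, so $\|W\|\le\lambda(W)=\rho\le1/180$. By (10), $\rho\ge4t/(5c_1)\ge\theta/1200$. From (B2) and the convexity of $-\log(1-s)$,

$$\Phi(Z+W)\ge\Phi(Z)+\rho-\rho^2\ge\Phi(Z)+\theta/1250 .$$

Finally, $1/c_1=\lambda(v,1)$ with $v=a'(z)^{-1}b\in C$. For $u=\eta r/(2R)$ one has $|uv|\le\eta r/2$ and $\eta-u\ge\eta/2$. Hence $Z\succeq(0,\eta)\succeq u(v,1)$. By (B1) and (B3), $-F'(Z)(v,1)\le\nu/u$. Therefore

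$$1/c_1\le\nu/u+1/\eta\le3\nu R/(\eta r),$$

which is the lower bound in (8). ∎

The lemma does not require $z$ to be on the path issuing from $z_0$. An error therefore only moves the computation to another path with the same estimates, and no corrector step is needed. This is why conditioning plays no part in the next theorem.

**Theorem 2.** Suppose the polynomial map $a$ passes the test of a given rational width $\theta$, and let $0<\varepsilon<1$ be rational. A deterministic algorithm finds a rational point $z\in C$ with $|a(z)|\le\varepsilon$. It factors

$$O\!\left(\frac N\theta\,\log\frac{2R(1+|b|)}{r\varepsilon}\right)$$

derivative matrices. Its number of bit operations and membership tests is polynomial in the input length, $1/\theta$ and $\log(1/\varepsilon)$.

**Proof:** *Parameters.* Choose a rational $\eta$ between $\varepsilon/(10+10|b|)$ and $\varepsilon/(5+5|b|)$. Choose integers $T$ and $J$, within a constant factor of the least possible, with

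$$T\ge1+\frac{1250(\nu+1)}{\theta}\log\frac{2R}{r\eta},\qquad 2^{-J}\le H_0/4 .$$

Let $\Gamma$ bound the norm of $a'$ on $2RB$. A bound of polynomial bit length is obtained from the formulas. Put

$$\gamma=\frac{\eta}{4TJ},\qquad \xi=\min\Big\{\frac{r\gamma}{2},\frac{\varepsilon}{2T\Gamma}\Big\},$$

and let $k$ be the least integer with $2R\,2^{-k}\le\xi/2$. Fix a dyadic grid on which rounding causes an error of at most $\xi/2$. Set $t_0=0$ and $t_j=2^{j-1-J}$ for $1\le j\le J$.

*The algorithm.* Start at $(z,s)=(0,\eta)$. While $s\le1-\eta$, perform the following step.

1. Compute the Taylor polynomial $P$ of degree $k$ of the function $\zeta$ of Lemma 2.
2. Put $\hat z_0=z$, and for $j\ge1$ let $\hat z_j$ be $P(t_j)$ rounded to the grid.
3. Call $j\ge1$ accepted if
$$t_j\le\frac{1-s}4,\qquad \hat z_j-\hat z_{j-1}\in(t_j-t_{j-1}+\gamma)C,\qquad |a(\hat z_j)-a(z)-t_jb|\le\frac{\varepsilon}{2T}. \tag{11}$$
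4. Take the largest $j$ such that $1,\dots,j$ are all accepted, and replace $(z,s)$ by $Z_j=(\hat z_j,\ s+t_j+j\gamma)$.

*Progress.* By the second condition in (11), the points $Z_j$ increase in the order $\succeq$ up to the chosen index. By the first, the new value of $s$ is less than one. Thus every state satisfies $(z,s)\succeq(0,\eta)$ and $s<1$, and in particular $z\in C$.

Let $l$ be the largest index with $t_l\le H/2$. By (8), $1\le l<J$, and so $t_l>H/4$. For $j\le l$, Lemma 2(i) and Cauchy's estimate give $|\hat z_j-\zeta(t_j)|\le\xi$. These indices are all accepted. The first condition in (11) follows from (8). The second follows from Lemma 2(ii) and $2\xi B\subseteq\gamma C$. The third follows from $\Gamma\xi\le\varepsilon/(2T)$.

Consequently the new state $Z^+$ satisfies

$$Z^+\succeq Z_l\succeq(\zeta(t_l),\,s+t_l).$$

By Lemma 2(iii), the step increases $\Phi$ by at least $\theta/1250$.

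*Number of steps.* Initially $\Phi\ge-F(0,\eta)$. Every state satisfies $(0,2R/r)\succeq(z,s)$. Hence, as long as $s\le1-\eta$, (B1) gives

$$\Phi(z,s)\le-F(0,\eta)+\nu\log\frac{2R}{r\eta}+\log\frac1\eta .$$

There are therefore at most $T$ steps.

*Residual.* Let $\bar t$ be the sum of the step lengths used. At termination $1-\eta<s<1$, and $s-\eta-\bar t$ lies between $0$ and $TJ\gamma=\eta/4$. Thus $0<1-\bar t<9\eta/4$. Summing the third condition in (11) and using $a(0)=-b$,

$$|a(z)|\le(1-\bar t)|b|+\varepsilon/2\le\varepsilon .$$

*Bit lengths.* Each state has polynomial bit length, because $z$ is a bounded point of a fixed grid. Write $\zeta(t)=\sum_j\zeta_jt^j$ and $A=a'(z)$. The coefficient $\zeta_j$ is found by evaluating the formulas for $a$ on the preceding terms modulo $t^{j+1}$, and solving one linear system with matrix $A$.

Let $D$ be a common denominator of the entries of $A^{-1}b$ and the coefficients of $w\mapsto A^{-1}a(z+w)$. It may be taken of polynomial bit length. For $j\ge2$, each term contributing to $\zeta_j$ is a product of at least two earlier coefficients whose positive indices sum to $j$. Induction then shows that $D^{2j-1}\zeta_j$ is integral for all $j\ge1$. Also $|\zeta_j|\le2RH_0^{-j}$ by Cauchy's estimate. Since $j\le k$, all the numbers involved have polynomial bit length. ∎

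**Corollary 1.** A point of $C$ with residual at most $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$ when $a$ is quadratic and satisfies (1). The same holds in any degree when $a$ passes the interval Newton test as described after Lemma 1, the formulas for $a'$ being counted in the input. Under the hypothesis of Lemma 1(c), the time is polynomial in these quantities and $1/\delta$.

**Proof:** Combine Lemma 1 and Theorem 2. ∎

## 5. The Equality Constrained Problem

Let $f$ and $h=(h_1,\dots,h_p)$ be polynomial, and consider

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\in C_x. \tag{12}$$

Following [10], put

$$L(x,\alpha)=f(x)-\alpha^Th(x),\qquad a(x,\alpha)=\begin{pmatrix}\nabla_xL(x,\alpha)\\-h(x)\end{pmatrix},\qquad C=C_x\times C_\alpha,$$

where $C_x$ and $C_\alpha$ are convex compact sets with interior. Let $\mathcal G$ be the convex hull of $h'(C_x)$. The argument for global minimality below is a version of the averaging argument in [10]. The computational conclusion is the new part.

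**Theorem 3.** Suppose that

(i) every $G\in\mathcal G$ has rank $p$;

(ii) $\nabla^2_{xx}L(x,\alpha)$ is positive definite on the null space of $G$, for all $(x,\alpha)\in C$ and $G\in\mathcal G$;

(iii) $a$ passes the test of a given rational width $\theta$.

Then $a$ has exactly one zero $(x^*,\alpha^*)$ in $C$, and $x^*$ is the unique global minimizer of (12).

In time polynomial in the input length, $1/\theta$ and $\log(1/\varepsilon)$, one can compute rational $\tilde x,u,v$ with $|u|,|v|\le\varepsilon$ such that $\tilde x$ is the unique global minimizer of

$$\text{minimize } f(x)-u^Tx\quad\text{subject to } h(x)=v,\ x\in C_x. \tag{13}$$

Moreover $|\tilde x-x^*|\le\kappa\varepsilon$, where $\kappa<\infty$ is the largest norm of $S_+(z,y)^{-1}$ with $z\pm y\in C$.

**Proof:** Take any $(\tilde x,\tilde\alpha)\in C$, and put $u=\nabla_xL(\tilde x,\tilde\alpha)$ and $v=h(\tilde x)$. Let $x\ne\tilde x$ be feasible for (13), and put $\Delta x=x-\tilde x$. Since $h(x)=h(\tilde x)$, the vector $\Delta x$ is in the null space of

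$$\int_0^1h'(\tilde x+t\Delta x)\,dt\in\mathcal G .$$

Taylor's formula for $L(\cdot,\tilde\alpha)$ and (ii) give

$$f(x)-f(\tilde x)-u^T\Delta x=\int_0^1(1-t)\,\Delta x^T\nabla^2_{xx}L(\tilde x+t\Delta x,\tilde\alpha)\,\Delta x\,dt>0 .$$

Hence $\tilde x$ is the unique global minimizer of (13).

Applied to the output of Theorem 2, this proves the computational statement. Letting $\varepsilon\to0$ and using compactness shows that $a$ has a zero $(x^*,\alpha^*)$ in $C$. For that point $u=0$ and $v=0$, so $x^*$ is the unique global minimizer of (12).

An average of $a'$ along a segment of $C$ has the form

$$\begin{pmatrix}E&-G^T\\-G&0\end{pmatrix},$$

where $G\in\mathcal G$ has rank $p$ and $E$ is positive definite on the null space of $G$. Such a matrix is nonsingular, and compactness makes $\kappa$ finite. The first identity in (2) now gives the uniqueness of the zero and the bound on $|\tilde x-x^*|$. ∎

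Thus the condition number enters only when a prescribed distance to $x^*$ is wanted, and then only through $\log\kappa$.

**Corollary 2.** Let $f$ and the $h_j$ have degree at most two. Suppose that for every $(x,\alpha)\in C$ the matrix $h'(x)$ has rank $p$ and $\nabla^2_{xx}L(x,\alpha)$ is positive definite on its null space. Suppose also that (1) holds at an interior point $z_0$. Then all conclusions of Theorem 3 hold with $\theta=1$.

**Proof:** Here $\mathcal G=h'(C_x)$ and the Hessian does not depend on $x$, so (i) and (ii) hold. The map $a$ is quadratic, so (iii) follows from Lemma 1(a). ∎

The hypotheses of Corollary 2 are among those of Theorem 1 of [10], where they are used to obtain a local minimizer.

## 6. Discussion and Examples

The first example concerns the linear complementarity problem

$$w=Mx+q,\qquad \min(x_j,w_j)=0\quad(j=1,\dots,n),$$

where $M$ is a P-matrix, that is, all its principal minors are positive. The interior point bounds of [7, 8] depend polynomially on the handicap of $M$, which can be exponential in the input length. Theorem 2 gives an approximate solution with no such dependence. A *complementary basic solution* is the solution of $w=Mx+q$ obtained by setting one of $x_j,w_j$ to zero for each $j$. No signs are imposed.

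**Corollary 3.** Let $M$ be a rational P-matrix and $q$ a rational vector. Suppose a rational $\bar R>0$ is given which bounds the absolute values of the entries of all complementary basic solutions. In time polynomial in the input length and $1/\varepsilon$, one can compute $x$ and $w=Mx+q$ with $|\min(x_j,w_j)|\le\varepsilon\bar R$ for all $j$.

**Proof:** Scale $q$ so that $\bar R=1$. Let $m$ be the least odd integer with $m\ge7/\varepsilon^2$. For $t_1,\dots,t_m\in[-1,1]$, let $\hat\phi(t_1,\dots,t_m)$ be the expected sign of a sum of independent variables $\pm1$ with means $t_1,\dots,t_m$. This function is affine in each argument and has values in $[-1,1]$. Put

$$\phi(t)=\hat\phi(t,\dots,t),\qquad \chi(t)=\int_0^t\phi .$$

Then $\chi$ is an even polynomial whose coefficients have bit length polynomial in $m$. Hoeffding's inequality gives $0\le1-\phi(t)\le2\exp(-mt^2/2)$ on $[0,1]$. Hence, on $[-1,1]$,

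$$0\le|t|-\chi(t)\le\sqrt{2\pi/m}\le\varepsilon .$$

Take $C=[-1,1]^n$ and $z_0=0$. With $\chi$ acting componentwise, put

$$a(z)=\tfrac12(\chi(z)-z)-\tfrac12M(\chi(z)+z)-q,$$

so that $b=q$. Using $\hat\phi$, the derivative has the form required in Lemma 1(b), with $\mathcal A$ the set of matrices $-(I-D+MD)$, where $D$ is diagonal with entries in $[0,1]$.

These matrices are admissible, by an argument familiar for interval systems [17]. When $D$ has entries $0$ and $1$, the determinant of $I-D+MD$ is a principal minor of $M$, and the solution of $-(I-D+MD)z=q$ is $x-w$ for a complementary basic solution. The determinant and the numerators in Cramer's rule are affine in each diagonal entry of $D$. For every $D$, therefore, the determinant is positive and the solution is a convex combination of these vectors $x-w$, all of which are in $C$.

Theorem 2 with $\theta=1/m$ gives $z\in C$ with $|a(z)|\le\varepsilon/2$. Put $x=(\chi(z)+z)/2$. Then $w=Mx+q=(\chi(z)-z)/2-a(z)$, so $\min(x_j,w_j)$ is within $\varepsilon/2$ of $(\chi(z_j)-|z_j|)/2\in[-\varepsilon/2,0]$. ∎

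This is an approximation result only. It does not give an exact polynomial algorithm for the problem.

The second example shows that, from degree three on, the radius of convergence cannot be bounded by (1) alone. For $0<\mu\le1/2$, let

$$a(u,w)=\big(u-\tfrac12,\ (\mu^2+u^2+w^2)w-2\mu^3\big),\qquad z_0=(0,\mu),\qquad C=[-1,1]^2 .$$

Here $b=(1/2,0)$. The first row of $S_\pm((u,w),y)$ is $(1,0)$, and the second is

$$\big(2uw\pm\tfrac23y_1y_2,\quad \mu^2+u^2+3w^2\pm(\tfrac13y_1^2+y_2^2)\big).$$

If $|y_1|,|y_2|\le\mu/2$, the second entry exceeds the absolute value of the first. The test of width $\mu/2$ is therefore passed.

The Newton path is $w=\mu\,\omega(u/\mu)$, where $(1+t^2+\omega^2)\omega=2$. The algebraic function $\omega$ is nonconstant and bounded on the real axis, so it is not entire. The radius of convergence at $z_0$ is thus a fixed multiple of $\mu$. The linear dependence of the radius on $\theta$ in Lemma 2 cannot be improved.

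Theorem 1 also gives a counterpart of the integral formula of [10] for $f(x^*)-f(x_0)$. Under the hypotheses of Theorem 3, suppose that $C$ contains an ellipsoid centered at $z_0$, and that the Newton steps in the test end in the concentric ellipsoid smaller by the factor $\theta/36$. Apply Theorem 1 in the norm of the larger ellipsoid, with $\beta=\theta/2$ and $e=36b/\theta$. It shows that the solution of $a(\zeta(t))=(1-t)a(z_0)$ is holomorphic for $|t|<2$, and that $\zeta(1)=(x^*,\alpha^*)$. Both $x^*$ and $f(x^*)-f(x_0)$ are then sums of geometrically convergent series, computed from one factorization of $a'(z_0)$.

Three limitations should be stated.

- No polynomial bound is proved for maps of degree three or more under (1) alone.
- Inequality constrained programs are reached only when the active set is supplied, as in [10]. Theorem 2 then applies to their Lagrange system, but global minimality requires additional sign conditions.
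- Verifying an inclusion test may be harder than finding the point it certifies, since deciding whether an interval matrix contains a singular matrix is NP-hard [14].
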